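\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\mst}{\mathsf{mst}}
\newcommand{\wmax}{w_{\max}}
\newcommand{\set}[1]{\left\{#1\right\}}

\title{\textbf{A Short Proof of the Characterization of\\Submodular Spanning Tree Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a \emph{spanning tree game}, the players are the non-root vertices of an edge-weighted complete graph, and a coalition pays for a minimum spanning tree on its members and the root. Koh and Sanit\`a proved that such a game is \emph{submodular} exactly when it has no ``violated cycle'' and one inequality holds for each ``candidate edge'', and that both conditions can be checked in polynomial time.

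We give a short, self-contained proof of their theorem, for arbitrary edge weights. A count of connected components replaces the case analysis of holes and diamonds and the reconstruction of trees after vertex deletions. The same argument supplies the polynomial time test.
\end{abstract}

\section{Introduction}

A \emph{cooperative cost game} consists of a finite set $N$ of players and a function $\nu:2^N\to\mathbb R$ with $\nu(\emptyset)=0$, which records what each coalition would pay on its own. The game is \emph{submodular} if
\[\nu(A)+\nu(B)\geq \nu(A\cup B)+\nu(A\cap B)\qquad\text{for all }A,B\subseteq N.\]
This property makes cost sharing much easier. For instance, a greedy procedure then divides $\nu(N)$ so that no coalition is charged more than its own cost \cite{Shapley}. It is therefore useful to be able to recognize the submodular instances of a given class of games.

We consider the \emph{spanning tree game}, which goes back to Claus and Kleitman \cite{CK} and Bird \cite{Bird}. The input is an edge-weighted complete graph $G$ on the players and one further vertex $r$, the root. A coalition $A$ pays the least weight of a tree with vertex set $A\cup\set r$. Kobayashi and Okamoto \cite{KO} characterized the submodular instances with two distinct edge weights in terms of forbidden cycles, and left the recognition problem for general weights open.

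Koh and Sanit\`a \cite{KS} solved this problem. Their characterization has two conditions: the first excludes \emph{violated cycles}, and the second asks for one inequality per \emph{candidate edge}. To show that the first is necessary, they reduce a violated cycle to a hole or a diamond, and then estimate minimum spanning trees in seven configurations. To show that the two conditions suffice, they study how a minimum spanning tree can be repaired after a vertex is deleted. We are not aware of any other proof.

\medskip
\noindent
{\bf Our results and techniques.} We give a shorter proof of the full theorem of Koh and Sanit\`a, including its algorithmic part (Theorem~\ref{thm:main}). No result of \cite{KO} or \cite{KS} is used.

The proof is organized around one notion. A vertex set $S$ \emph{bypasses} an edge $uv$ if $u$ and $v$ can be joined through $S$ without using an edge heavier than $uv$. For such a set, the slack of the submodular inequality for $u$, $v$ and $S$ is never positive, and it can be read off from the components of the graphs of cheap edges (Section~\ref{sec:prelim}). In Section~\ref{sec:cycles}, we show that a violated cycle exists if and only if this slack is negative for some bypassing set. Moreover, the set can be taken to be the complement of a neighborhood. This equivalence does three jobs: it shows that the first condition is necessary, it tests that condition in polynomial time, and it reduces sufficiency to a short extremal argument (Section~\ref{sec:candidate}). Section~\ref{sec:char} assembles the theorem.

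Several ingredients are borrowed. The theorem, and the definitions needed to state it, are from \cite{KS}. The argument of Section~\ref{sec:candidate} is their monotonicity argument \cite[Lemma~6]{KS}, recast as an extremal choice. Walking along a cycle to the first neighbors of a vertex, and forming a 4-cycle through the root, are also devices that they use. The decomposition \eqref{eq:levels} of a spanning tree game by weight levels is known; see Norde, Moretti and Tijs \cite{NMT}. Finally, the proofs in Section~\ref{sec:cycles} are weighted relatives of classical arguments on separators and neighborhoods in chordal graphs \cite{Dirac,LB}. What we add is the use of bypassing sets, which lets us work with a violated cycle directly.

\section{Preliminaries and notation}
\label{sec:prelim}

Throughout, $G=(V,E)$ is the complete graph on $V=N\cup\set r$, with weights $w:E\to\mathbb R$. For a nonempty $X\subseteq V$, we write $\mst(X)$ for the minimum weight of a spanning tree of $G[X]$. For distinct $u,v\in N$, let $\mathcal S_{uv}$ consist of the sets $S$ with $r\in S\subseteq V\setminus\set{u,v}$, and for these sets put
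\[f_{uv}(S):=\mst(S\cup u)+\mst(S\cup v)-\mst(S)-\mst(S\cup\set{u,v}).\]
By the usual local criterion \cite[Theorem~44.1]{Schrijver}, the game is submodular exactly when all the numbers $f_{uv}(S)$ are nonnegative.

Let $w_1<\dots<w_k$ be the distinct weights. The graph $G_i=(V,E_i)$ keeps the edges of weight at most $w_i$, and $N_i(z)$ is the set of neighbors of $z$ in $G_i$; thus $z\notin N_i(z)$. The largest edge weight on a path $P$ is denoted by $\wmax(P)$. A path goes \emph{through} a set $S$ if it has at least one internal vertex and all its internal vertices lie in $S$.

We need two standard facts. First, let $T$ be a minimum spanning tree of a connected graph $H$, and let $T[x,y]$ be its $x$-$y$ path. Then
\begin{equation}\label{eq:minimax}
\wmax(T[x,y])\leq \wmax(P)\qquad\text{for every $x$-$y$ path $P$ in $H$.}
\end{equation}
Indeed, for each edge $e$ of $T[x,y]$, some edge of $P$ joins the two components of $T-e$, and that edge cannot be lighter than $e$. Second, let $c_i(X)$ be the number of components of $G_i[X]$. Kruskal's algorithm on $G[X]$ selects exactly $c_i(X)-1$ edges heavier than $w_i$, so
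\begin{equation}\label{eq:levels}
\mst(X)=w_1(|X|-1)+\sum_{i<k}(w_{i+1}-w_i)\,(c_i(X)-1).
\end{equation}

\begin{definition}
Let $u,v\in N$ be distinct and let $S\in\mathcal S_{uv}$. The set $S$ \emph{bypasses} $uv$ if there is a $u$-$v$ path $P$ through $S$ with $\wmax(P)\leq w(uv)$. A component of $G_i[S]$ is \emph{shared} if it meets both $N_i(u)$ and $N_i(v)$.
\end{definition}

\begin{lemma}\label{lem:count}
Suppose that $S\in\mathcal S_{uv}$ bypasses $uv$, and let $m_i$ be the number of shared components of $G_i[S]$. Then
\[f_{uv}(S)=-\sum_{i<k}(w_{i+1}-w_i)\max\set{m_i-1,0}.\]
In particular, $f_{uv}(S)\leq0$, with strict inequality if and only if $m_i\geq2$ for some $i<k$.
\end{lemma}

\begin{proof}
By \eqref{eq:levels}, we have $f_{uv}(S)=\sum_{i<k}(w_{i+1}-w_i)\,d_i$, where
\[d_i:=c_i(S\cup u)+c_i(S\cup v)-c_i(S)-c_i(S\cup\set{u,v}).\]
Fix $i$. Say that $G_i[S]$ has $c$ components, of which $a$ meet $N_i(u)$ and $b$ meet $N_i(v)$. Then $c_i(S\cup u)=c+1-a$ and $c_i(S\cup v)=c+1-b$.

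If $m_i\geq1$, adding $u$ and $v$ merges $a+b-m_i$ components into one. Hence $c_i(S\cup\set{u,v})=c+1-(a+b-m_i)$ and $d_i=1-m_i$.

If $m_i=0$, then $uv\notin E_i$: otherwise the bypassing path would lie in $G_i$, with its interior in a shared component. So $u$ and $v$ end up in different components. Hence $c_i(S\cup\set{u,v})=c+2-a-b$ and $d_i=0$.
\end{proof}

\section{Violated cycles}
\label{sec:cycles}

This section shows that violated cycles exist precisely when $f_{uv}$ is negative on some set bypassing $uv$. We begin by recalling their definition.

\begin{definition}[\cite{KS}]
Let $C$ be a cycle in $G_i$. A chord $xy$ \emph{covers} $C$ if at least one of the two $x$-$y$ paths $P$ in $C$ has $\wmax(P)\leq w(xy)$. The cycle is \emph{well-covered} if every chord covers it. It is \emph{violated} in $G_i$ if it is well-covered, two of its vertices are non-adjacent in $G_i$, and it has a vertex $z\neq r$ with $rz\notin E_i$.
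\end{definition}

It makes no difference whether chords are taken in $G_i$ or in $G$, because an edge outside $E_i$ is heavier than every edge of $C$. For the first direction of the equivalence, we route a cycle through two shared components.

\begin{lemma}\label{lem:tocycle}
If $S\in\mathcal S_{uv}$ bypasses $uv$ and $f_{uv}(S)<0$, then $G_i$ has a violated cycle for some $i<k$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:count}, there is an $i<k$ such that $G_i[S]$ has two shared components. Choose a $u$-$v$ path $P$ in $G_i$ through $S$ with $\wmax(P)\leq w(uv)$. If $uv\in E_i$, the bypassing path will do; otherwise, any $u$-$v$ path in $G_i$ through a shared component will do. Let $A$ be the shared component containing the interior of $P$, and let $B$ be another one.

For $X\in\set{A,B}$, let $H_X$ be the connected graph $G_i[X\cup\set{u,v}]$, with the edge $uv$ removed if present. Let $P_X$ be the $u$-$v$ path in a minimum spanning tree of $H_X$. We show that the cycle $C:=P_A\cup P_B$ is violated in $G_i$.

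There is no edge of $G_i$ between $A$ and $B$. So a chord of $C$ in $G_i$ other than $uv$ is an edge of some $H_X$ with both ends on $P_X$, and it covers $C$ by \eqref{eq:minimax}. If $uv$ is a chord, it also covers $C$, because \eqref{eq:minimax} gives $\wmax(P_A)\leq\wmax(P)\leq w(uv)$. Thus $C$ is well-covered. It has a vertex in $A$ and a vertex in $B$, and these are non-adjacent. Finally, as $r\in S$, one of the components $A,B$ contains neither $r$ nor a neighbor of $r$ in $G_i$.
\end{proof}

For the converse, we isolate one vertex of the cycle by deleting all its neighbors. It then forms a shared component on its own.

\begin{lemma}\label{lem:fromcycle}
Suppose that one of $G_1,\dots,G_{k-1}$ has a violated cycle. Then there are an index $i<k$, a vertex $z\in N$ with $rz\notin E_i$, and distinct $u,v\in N_i(z)$ such that $S:=V\setminus N_i(z)$ bypasses $uv$ and $f_{uv}(S)<0$.
\end{lemma}

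\begin{proof}
Choose $i<k$ and a violated cycle $C$ in $G_i$ so that $C$ has as few vertices as possible. Adjacency refers to $G_i$ unless stated otherwise. Call a vertex $z\neq r$ \emph{remote} if it is not adjacent to $r$.

It is enough to find a remote vertex $z$, distinct neighbors $u,v$ of $z$, and a $u$-$v$ path $Q$ in $G_i$ through $V\setminus(N_i(z)\cup z)$ such that
\begin{equation}\label{eq:goal}
\wmax(Q)\leq w(uv)\qquad\text{or}\qquad \max\set{w(uz),w(zv)}\leq w(uv).
\end{equation}
Indeed, $S=V\setminus N_i(z)$ then belongs to $\mathcal S_{uv}$, and it bypasses $uv$ by way of $Q$ or of the path $uzv$. The singleton $\set z$ is a shared component of $G_i[S]$, and the interior of $Q$ lies in another. So $f_{uv}(S)<0$ by Lemma~\ref{lem:count}.

\medskip
\noindent
\emph{Case 1: Some remote vertex $z$ of $C$ is not adjacent to another vertex $y$ of $C$.} Follow each of the two $y$-$z$ paths in $C$ from $y$ up to the first neighbor of $z$. This gives distinct vertices $u$ and $v$. Let $Q$ be the $u$-$v$ path in $C$ containing $y$, and let $R$ be the one containing $z$. By construction, $Q$ goes through $V\setminus(N_i(z)\cup z)$.

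If the first alternative in \eqref{eq:goal} fails, then $w(uv)=w_j<\wmax(Q)\leq w_i$ for some $j$. Consider any chord of $C$ that has both ends on $R$ and weight at most $w_j$. It covers $C$ but is lighter than some edge of $Q$, so it is at least as heavy as every edge of $R$ between its ends. Applied to the chord $uv$, this shows that $R+uv$ is a cycle in $G_j$. Applied to the chords of $R+uv$ in $G_j$, it shows that this cycle is well-covered.

The cycle $R+uv$ is shorter than $C$, so it is not violated in $G_j$. It contains $z$, and $rz\notin E_j$. Hence its vertices are pairwise adjacent in $G_j$. In particular, $w(uz)$ and $w(zv)$ are at most $w_j=w(uv)$, which is the second alternative in \eqref{eq:goal}.

\medskip
\noindent
\emph{Case 2: Every remote vertex of $C$ is adjacent to all other vertices of $C$.} Since $C$ is violated, it has a remote vertex $z$ and two non-adjacent vertices $u,v$. By the assumption of this case, $u$ and $v$ are not remote, and both are adjacent to $z$. So neither of them equals $r$, and both are adjacent to $r$. The path $Q:=urv$ goes through $V\setminus(N_i(z)\cup z)$ and satisfies $\wmax(Q)\leq w_i<w(uv)$.
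\end{proof}

\section{Candidate edges}
\label{sec:candidate}

In the absence of violated cycles, $f_{uv}$ can be negative only on sets that do not bypass $uv$. Such sets are confined to the following neighborhood.

\begin{definition}[\cite{KS}]
The \emph{expensive neighborhood} of an edge $uv$ is
\[\hat N(uv):=\set{s\in V\setminus\set{u,v}:\max\set{w(su),w(sv)}>w(uv)}.\]
We call $uv$ a \emph{candidate edge} when this set contains $r$. In that case, $u,v\in N$ and $\hat N(uv)\in\mathcal S_{uv}$.
\end{definition}

\begin{lemma}\label{lem:candidate}
Suppose that none of $G_1,\dots,G_{k-1}$ has a violated cycle. If the game is not submodular, then $f_{uv}(\hat N(uv))<0$ for some candidate edge $uv$.
\end{lemma}

\begin{proof}
Choose $u,v\in N$ and $S\in\mathcal S_{uv}$ with $f_{uv}(S)<0$ so that $w(uv)$ is maximum and, subject to this, $|S|$ is maximum. By Lemma~\ref{lem:tocycle}, $S$ does not bypass $uv$. Considering the paths $usv$ with $s\in S$, we get $S\subseteq\hat N(uv)$. In particular, $uv$ is a candidate edge. It remains to show that $S=\hat N(uv)$.

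Suppose that $s\in\hat N(uv)\setminus S$. Then $s\neq r$, and by symmetry we may assume $w(us)\geq w(vs)$, so that $w(us)>w(uv)$. The choice of $uv$ gives $f_{us}(S)\geq0$. The path $uvs$ shows that $S\cup v$ bypasses $us$, so Lemma~\ref{lem:count} gives $f_{us}(S\cup v)\leq0$. Now
\[f_{uv}(S\cup s)+f_{us}(S)=f_{uv}(S)+f_{us}(S\cup v),\]
since both sides equal $\mst(S\cup u)-\mst(S)+\mst(S\cup\set{v,s})-\mst(S\cup\set{u,v,s})$. It follows that $f_{uv}(S\cup s)\leq f_{uv}(S)<0$, contrary to the maximality of $|S|$.
\end{proof}

\section{Characterization of submodularity}
\label{sec:char}

The theorem now follows from the last three lemmas. For the running time, the weights are as usual given as rational numbers.

\begin{theorem}[Koh and Sanit\`a {\cite[Theorem~1]{KS}}]
\label{thm:main}
The following two conditions together are necessary and sufficient for the spanning tree game on $G$ to be submodular:
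\begin{enumerate}
\item[(i)] For each $i<k$, the graph $G_i$ has no violated cycle.
\item[(ii)] Each candidate edge $uv$ satisfies $f_{uv}(\hat N(uv))\geq0$.
\end{enumerate}
Each of the two conditions can be tested in polynomial time.
\end{theorem}

\begin{proof}
If the game is submodular, then no value $f_{uv}(S)$ is negative. This gives (ii) at once, and (i) by Lemma~\ref{lem:fromcycle}. Conversely, (i) and (ii) imply submodularity by Lemma~\ref{lem:candidate}.

Let $n:=|V|$. Evaluating $f_{uv}(S)$ takes four minimum spanning tree computations, so (ii) can be tested with $O(n^2)$ such computations. By Lemmas~\ref{lem:tocycle} and~\ref{lem:fromcycle}, (i) fails if and only if some set $S=V\setminus N_i(z)$ with $z\in N$ and $rz\notin E_i$ bypasses an edge $uv$ with $u,v\in N_i(z)$ and has $f_{uv}(S)<0$. For a fixed $z$, the sets $N_i(z)$ are nested, so there are $O(n^2)$ sets $S$ in total. For each of them we try all $O(n^2)$ pairs $u,v$. Whether $S$ bypasses $uv$ is decided by one graph search in $G[S\cup\set{u,v}]-uv$, restricted to the edges of weight at most $w(uv)$. Hence (i) can also be tested in polynomial time.
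\end{proof}

\end{document}
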